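# Learning the Label Graph for Bayesian Black-Box Shift Estimation and Its Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-smoothed label shift estimators put a Laplacian–Gaussian prior on the log class proportions and require the graph as an input. We study how much unlabelled data can replace that input. The learner sees a classifier's predictions on $T$ past batches of size $n\ge2$. It then competes, on a new batch of size $N\ge\max(n,K)$, with the Bayesian who knows the graph on the $K$ classes. The graph may be dense, and no spectral gap is assumed.

Put $\varepsilon=(N/n)\sqrt{\log K/T}$. Suppose that the confusion matrix is known, that its inverse inflates variances by a bounded factor, and that the log-ratios of class proportions have bounded variance. For small $\varepsilon$, a polynomial-time convex program then learns a prior with cumulative log-loss regret $O(K\varepsilon\log(1/\varepsilon)+1)$. If $N\ge K\log K$ and $\varepsilon\ge K^{-1/2}$, every learner has worst-case regret $\Omega(K\min(\varepsilon,1))$, even with a perfect classifier. For such $N$, the per-class regret can therefore be made to vanish exactly when $T\gg(N/n)^2\log K$. For equal batch sizes we also analyse a hyper-prior on graphs, which removes the factor $\log(1/\varepsilon)$ and allows any known confusion matrix, but has no efficiency guarantee.

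## 1 Introduction

Under label shift, class proportions change after deployment while the class-conditional feature laws stay fixed. The black-box shift estimator (BBSE) recovers the proportions by inverting the confusion matrix of a frozen classifier [2]. With $K$ classes of comparable frequency and $N$ target points, its squared $\ell_1$ error is of order $K/N$ even for a perfect classifier. Doing better requires sharing information between classes.

Kimura's GS-B³SE [1] shares it through a Gaussian prior on the log proportions, whose precision is the Laplacian of a label graph. The graph is built from embeddings of the labels. It is useful only if it describes which proportions move together, and similar labels need not do so. Learning the graph is the first open direction listed in [1].

A deployed system often has relevant data, in the form of unlabelled batches from earlier days, sites or users. Three difficulties stand in the way of using them.

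**(i) Dimension.** A Laplacian has $K(K-1)/2$ free weights, as many as an unrestricted covariance matrix of the log-odds.

**(ii) Indirect observation.** The Gaussian vector is seen only after a softmax, multinomial sampling and misclassification. If $n\ll K$, most classes are absent from any one batch.

**(iii) Transfer.** An error bound for a matrix must be converted into a bound for nonlinear posterior inference.

We overcome all three without assuming sparsity. A cross-ratio of pair frequencies lies between the effective resistances of the true graph and of a slight perturbation of it. A convex fit to these cross-ratios gives a prior whose Gaussian smoother is a heat kernel. A coupling through this smoother then controls the regret.

**Contributions.**

i) For a known invertible confusion matrix and bounded log-ratio variances, we give a polynomial-time learner and bound its regret. Batches of size two are allowed (Theorem 1).

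ii) For $N\ge K\log K$ and $\varepsilon\ge K^{-1/2}$, we prove a lower bound that matches up to a factor $\log(1/\varepsilon)$. It identifies $(N/n)^2\log K$ as the critical number of batches (Theorem 2).

iii) For $n=N$, we show that a joint posterior over graphs and proportions attains the lower bound up to a constant. This holds for any known confusion matrix and for resistances anywhere in $[e^{-K},e^K]$ (Theorem 3).

## 2 Related Literature

**Label shift.** Standard estimators use EM [3], matrix inversion [2], regularisation [4] or maximum likelihood [5]. Bayesian versions appear in [1, 6], and recent confidence regions in [7]. These works do not learn the dependence between class proportions.

**Learning Laplacians from Gaussian samples.** Sign-constrained likelihood estimation is studied in [8, 9]. The closest results to ours are due to Soloff, Guntuboyina and Jordan [10] and to Ying, Cardoso and Palomar [11]. They obtain the minimax rate $\sqrt{\log K/T}$ in per-coordinate symmetrised Stein loss, without sparsity. We take from them the idea that sign constraints turn entrywise errors into global bounds. Structure recovery is treated in [12], and recent work considers sparsification [13] and connectivity penalties [14]. All of these works observe the graph signals directly.

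**Latent Gaussian models for counts.** In the Poisson log-normal model, logarithms of second moments give the latent covariance exactly [15]. The softmax normaliser destroys this identity. Covariance estimation from observed compositions has been analysed under sparsity [16]. Logistic-normal priors also underlie correlated topic models [17], and pair frequencies are a standard tool in topic modelling [18].

**Proof techniques.** Our change of measure is an instance of the shifted composition rule [19]. Theorem 3 combines the mixture argument of Yang and Barron [20], resistance sampling [21] and determinant rounding [22].

**Positioning of this work.** To our knowledge, these are the first guarantees for learning a possibly dense Laplacian prior from categorical data with logarithmically many batches. The main new ingredients are Lemma 1, the criterion (3) with its transfer inequality, and the dependence on batch size in the lower bound.

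## 3 Preliminaries

**Notation.** Let $K\ge3$ and $\mathcal H=\{v\in\mathbb R^K:\mathbf 1^\top v=0\}$. Laplacians and covariances of centred vectors are regarded as operators on $\mathcal H$, where their inverses, determinants and spectral functions are taken. Put $r_{ij}(X)=(e_i-e_j)^\top X(e_i-e_j)$. A Laplacian $G$ with edge weights $g_{ij}\ge0$ satisfies
$$\operatorname{tr}(GX)=\sum_{i<j}g_{ij}\,r_{ij}(X).$$
The symbol $\lesssim$ hides an absolute constant, and $\lesssim_\rho$ hides a factor $e^{O(1+\rho)}$.

**Problem Setting.** Let $L$ be the Laplacian of an unknown connected weighted graph on the classes. The smoothing strength of [1] is absorbed into $L$. A batch is generated by
$$\theta\sim\mu_L:=\mathcal N(0,L^{-1}),\qquad q=\operatorname{softmax}(\theta),\qquad Z_1,Z_2,\ldots\mid q\ \overset{\text{iid}}{\sim}\ Cq .$$
Here $Z_k$ is a predicted label and $C$ is the known column-stochastic confusion matrix. The training data are $T$ independent batches of size $n$.

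The effective resistance between two classes is
$$R_{ij}=r_{ij}(L^{-1})=\operatorname{Var}\log(q_i/q_j).$$
Let $\mathcal L_\rho$ be the set of connected Laplacians with all $R_{ij}\le\rho$. For invertible $C$, define the variance inflation factor
$$\kappa=\max_i\sum_j (C^{-1})_{ij}^2\,(C\mathbf 1)_j .$$
Jensen's inequality gives $\kappa\ge1$, with equality for $C=I$. If $C$ is doubly stochastic, then $\kappa\le\sigma_{\min}(C)^{-2}$.

**Regret.** For a prior $\mu$ on $\theta$, let $P_\mu^N$ be the law of a new batch of size $N$, and let $q_k^\mu=\mathbb E_\mu[q\mid Z_1,\dots,Z_k]$. A learner outputs a law $Q$ for the new batch and incurs
$$\operatorname{Reg}_N(L,Q)=D_{\mathrm{KL}}(P^N_{\mu_L}\,\|\,Q).$$
We write $\operatorname{Reg}_N(L,\mu)$ when $Q=P^N_\mu$. By the chain rule,
$$\operatorname{Reg}_N(L,\mu)=\sum_{k=0}^{N-1}\mathbb E\,D_{\mathrm{KL}}(Cq_k^{\mu_L}\,\|\,Cq_k^{\mu}).\tag{1}$$
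For $C=I$, the $k$-th term is the excess Kullback–Leibler risk of estimating $q$, relative to the Bayesian who knows $L$.

## 4 Methodology

Assume $N\ge\max(n,K)$, and let an upper bound $\rho$ on the resistances be given. Put $\Lambda=e^{c_*(1+\rho)}$, where $c_*$ is a sufficiently large absolute constant, and define
$$\varepsilon=\kappa\frac Nn\sqrt{\frac{\log K}{T}},\qquad \delta=\frac KN,\qquad \nu=\frac{\kappa K}{n},\qquad \zeta=\Lambda\sqrt{\frac{\log K}{T}},\qquad \eta=\zeta\nu .$$
Then $\zeta\le\Lambda\varepsilon$ and $\eta/\delta=\Lambda\varepsilon$.

**Step 1: pair statistics.** Let $w=Kq$. Within each training batch, form
$$v_k=KC^{-1}e_{Z_k},\qquad U=\frac1{n(n-1)}\sum_{k\ne l}v_kv_l^\top ,$$
so that $\mathbb E[U\mid q]=ww^\top$. For each pair $i<j$, consider
$$a=\mathbb E(w_i-w_j)^2,\qquad b=\mathbb E[w_i(w_i-w_j)],\qquad h=\mathbb E[w_iw_j].$$
Estimate each by the median of means, across batches, of the corresponding bilinear form in $U$. Use $\lceil32\log K\rceil$ groups.

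**Step 2: cross-ratios.** Define
$$\chi_{ij}=\log\frac{\mathbb Eq_i^2\;\mathbb Eq_j^2}{(\mathbb Eq_iq_j)^2}=\log\Big(1+\frac ah+\frac{b(a-b)}{h^2}\Big).\tag{2}$$
Obtain $\hat\chi_{ij}$ by inserting the estimates and projecting the argument of the logarithm onto $[1,e^\rho]$. If $\hat h\le0$, set $\hat\chi_{ij}=0$. Then put
$$\hat R_{ij}=\frac{\hat\chi_{ij}+\eta}{1-\zeta}+2\eta .$$

**Step 3: convex fit.** Over connected Laplacians $G$, minimise
$$J(G)=\frac1\delta\sum_{i<j}g_{ij}\hat R_{ij}+\Psi(G),\qquad \Psi(G)=-\log\det(I-e^{-G}).\tag{3}$$
This is convex because $x\mapsto-\log(1-e^{-x})$ is convex. Let $\hat G$ be any Laplacian with $J(\hat G)\le\inf J+1$. The learned prior is
$$\hat\mu=\mathcal N(0,\Sigma_{\hat G}),\qquad \Sigma_G:=\delta\,(e^{G}-I)^{-1}.$$
Its precision is a spectral filter of the learned Laplacian.

**A fully Bayesian variant.** When $n=N$, one can instead put a hyper-prior on the graph. Draw $m=\lceil2K\sqrt{T/\log K}\rceil$ pairs of classes independently and uniformly. Give each an independent weight $(1+1/m)^j$, where $j\in\mathbb Z$ has probability proportional to $(1+|j|)^{-2}$. Add the weights of repeated pairs and condition on connectivity. Let $\mu^{(t)}$ be the posterior predictive law of $\theta$ after $t$ batches, and put $\bar\mu=\frac1T\sum_{t=0}^{T-1}\mu^{(t)}$.

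**Relationship to Existing Work.** Substitute $G=\delta L'$ in (3) and let $\delta\to0$. Up to an additive constant, the limit is the Laplacian-constrained Gaussian likelihood criterion of [9, 11]. The parameter $\delta$ tells the fit which variances a batch of size $N$ can resolve.

## 5 Theory

All proofs are in Appendix A. The first lemma controls the effect of the softmax normaliser.

**Lemma 1 (Cross-ratios and resistances).** *Let $L\in\mathcal L_\rho$ and $\gamma=2e^{11\rho/2}$. For all $i\ne j$,*
$$\frac{R_{ij}}{1+\gamma\rho}\ \le\ r_{ij}\Big(\big(L+\tfrac\gamma KI\big)^{-1}\Big)\ \le\ \chi_{ij}\ \le\ R_{ij}.$$

On $\mathcal H$, the operator $\frac\gamma KI$ is the Laplacian of a complete graph of total weight less than $\gamma/2$. This weight does not grow with $K$, and the normaliser will add only a bounded term to the regret.

**Lemma 2 (Estimation).** *Let $L\in\mathcal L_\rho$, let $C$ be invertible, and let $n\ge2$, $N\ge\max(n,K)$ and $\varepsilon\le1/(2\Lambda)$. With probability at least $1-1/K$, for all $i<j$,*
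$$\chi_{ij}+2\eta\ \le\ \hat R_{ij}\ \le\ (1+4\zeta)\chi_{ij}+6\eta .$$

To measure the quality of the fit, put
$$\Sigma=L^{-1}+\eta I,\qquad G^*=\log(I+\delta\Sigma^{-1}),$$
so that $\Sigma_{G^*}=\Sigma$. The Bregman divergence of $\Psi$ at $G^*$ is
$$D(G)=\Psi(G)-\Psi(G^*)+\delta^{-1}\operatorname{tr}[(G-G^*)\Sigma].$$

**Proposition 1 (Fit).** *Under the assumptions and on the event of Lemma 2,*
$$D(\hat G)\lesssim_\rho K\varepsilon\log(1/\varepsilon)+1 .$$

**Proposition 2 (Transfer).** *Let $L\in\mathcal L_\rho$ and $0<\eta\le\delta=K/N\le1$. For every connected Laplacian $G$ and every confusion matrix used on the new batch,*
$$\operatorname{Reg}_N\big(L,\mathcal N(0,\Sigma_G)\big)\lesssim_\rho D(G)+N\eta .$$

Together these give the main upper bound.

**Theorem 1 (Learning in polynomial time).** *Let $L\in\mathcal L_\rho$, let $C$ be known and invertible, and let $n\ge2$ and $N\ge\max(n,K)$. Suppose that*
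$$\varepsilon=\kappa\frac Nn\sqrt{\frac{\log K}T}\le\frac1{2\Lambda}.$$
*Then $\hat\mu$ is computable with a number of arithmetic operations polynomial in $K,N,T,\rho$. With probability at least $1-1/K$ over the training data,*
$$\operatorname{Reg}_N(L,\hat\mu)\ \lesssim_\rho\ K\varepsilon\log(1/\varepsilon)+1 .$$
*On the same event, the bound holds for every confusion matrix used on the new batch.*

**Corollary 1.** *On this event,*
$$\frac1N\sum_{k=0}^{N-1}\mathbb E\big\|q_k^{\hat\mu}-q_k^{\mu_L}\big\|_1^2\ \lesssim_\rho\ \|C^{-1}\|_{1\to1}^2\Big(\frac KN\,\varepsilon\log\frac1\varepsilon+\frac1N\Big).$$

Thus, on average over batch sizes below $N$, the learned posterior mean approaches the oracle's on a scale finer than $K/N$ once $\varepsilon\to0$ and $K\to\infty$, with $\rho$ and $\|C^{-1}\|_{1\to1}$ bounded.

**Theorem 2 (Lower bound).** *There are absolute constants $c>0$ and $K_0$ with the following property. Let $C=I$, $K\ge K_0$, $N\ge K\log K$, $2\le n\le N$ and $\varepsilon\ge K^{-1/2}$. For every learner, efficient or not, there is $L\in\mathcal L_1$ such that*
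$$\operatorname{Reg}_N(L,Q)\ge cK\min(\varepsilon,1)$$
*with probability at least $1/2$.*

Fix $\rho\ge1$ and a bound on $\kappa$, and let $K\to\infty$ with $N\ge\max(n,K\log K)$. By Theorems 1 and 2, regret $o(K)$ is attainable in probability, uniformly over graphs and classifiers, if and only if
$$\frac{T}{(N/n)^2\log K}\to\infty .$$
For $n=N$, the critical number of batches is $\log K$. For smaller batches, halving $n$ quadruples it.

**Theorem 3 (Joint posterior over graphs).** *Let $n=N$ and $\log K\le T\le K^2$. Let $C$ be any known confusion matrix, possibly singular. Let $L$ be any connected Laplacian with $e^{-K}\le R_{ij}\le e^K$ for all $i\ne j$. Then*
$$\mathbb E\operatorname{Reg}_N(L,\bar\mu)\lesssim K\sqrt{\log K/T}.$$

The graphs used for Theorem 2 have resistances of order $K/N$. Hence Theorem 3 is minimax optimal up to an absolute constant when $K$ is large, $\log K\le T\le K\log K$ and $K\log K\le N\le e^{K/2}$.

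**Remark (no past target batches).** In the hierarchy of [1], with equal fixed smoothing strengths, the $K$ columns of the confusion matrix are independent draws from the prior on $q$. The validation predictions for each true class then form one training batch, observed through the identity matrix. Theorem 1 applies with $T=K$ and $\kappa=1$. For $N=K$ and bounded $\rho$, the prior on $q$ can therefore be learned from $n\gg\sqrt{K\log K}$ validation labels per class.

## 6 Interpretation via Information Geometry

The potential $\Psi$ defines a dually flat structure. Since $\nabla\Psi(G)=-\Sigma_G/\delta$, the coordinates dual to the edge weights are, up to scale, the log-ratio variances $r_{ij}(\Sigma_G)$. An exact minimiser of (3) satisfies $r_{ij}(\Sigma_G)\le\hat R_{ij}$, with equality on every edge that it uses.

Along an eigendirection with prior variance $v$, the metric induced by $\Psi$ is
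$$\frac{dv^2}{v(v+\delta)} .$$
For $v\gg\delta$ this is proportional to the Gaussian Fisher–Rao metric $dv^2/v^2$. The new batch resolves such directions, so relative errors matter. For $v\ll\delta$ it is approximately $4(d\sqrt v)^2/\delta$, a multiple of the Wasserstein metric. The batch cannot resolve these directions, and it is enough to transport one prior onto the other. The proof of Proposition 2 treats both regimes with a single coupling.

## 7 Conclusion

Under the conditions of Theorem 1, the label graph of GS-B³SE need not be supplied. Pair frequencies in unlabelled batches yield a prior that performs almost as well, and one convex program finds it. For $N\ge K\log K$, the critical number of batches is $(N/n)^2\log K$.

**Limitations and future work.**

i) The confusion matrix is known, and batches are independent draws from a Laplacian–Gaussian prior.

ii) The constants in Theorem 1 are exponential in $\rho$, and a factor $\log(1/\varepsilon)$ separates it from Theorem 2.

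iii) The polynomial-time claim covers learning $\hat\mu$. It does not cover computing posteriors under $\hat\mu$, or computing $\bar\mu$.

iv) The guarantees are cumulative over the new batch. We do not prove edge recovery or class-wise coverage, and we report no experiments.

## Appendix A: Proofs

We use four known results.

**(F1)** If a density proportional to $e^{-V}$ on $\mathcal H$ has bounded Hessian $\nabla^2V\succeq L\succ0$, then $(\mathbb E\nabla^2V)^{-1}\preceq\operatorname{Cov}\preceq L^{-1}$. These are the Cramér–Rao inequality for translations and the Brascamp–Lieb inequality [23].

**(F2)** The median of means of $T$ i.i.d. variables of variance $v$, with $\lceil8\log(1/\beta)\rceil\le T$ groups, has error $O(\sqrt{v\log(1/\beta)/T})$ with probability at least $1-\beta$, for $\beta\le1/2$ [24].

**(F3)** Talagrand's transport inequality states that $W_2^2(\pi,\mathcal N(0,v))\le2vD_{\mathrm{KL}}(\pi\|\mathcal N(0,v))$ [25].

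**(F4)** Say that $u$ has *convex concentration* if $\Pr(|\phi(u)-\mathbb E\phi(u)|\ge t)\le2e^{-ct^2}$ for all convex 1-Lipschitz $\phi$ and all $t>0$. Vectors with independent coordinates in $[-1,1]$ have this property with an absolute $c$ [25]. If a centred $u$ has it, then for every matrix $B$,
$$\Pr\big(|u^\top Bu-\mathbb Eu^\top Bu|\ge t\big)\le2\exp\Big(-c'\min\Big\{\frac{t^2}{\|B\|_F^2},\frac t{\|B\|}\Big\}\Big),$$
where $c'>0$ depends only on $c$ [26].

We also record moment bounds for $L\in\mathcal L_\rho$. Since $\theta_i=\frac1K\sum_k(\theta_i-\theta_k)$ and $\log w_i=\theta_i-\log(\frac1K\sum_ke^{\theta_k})$, Jensen's inequality gives
$$\operatorname{Var}\theta_i\le\rho,\qquad \operatorname{tr}L^{-1}\le K\rho,\qquad w_i\le e^{\theta_i},\qquad \mathbb E\log w_i\ge-\rho/2.\tag{4}$$

### Proof of Lemma 1

For $|t|\le1$, let $\psi(t)=\log\mathbb E[q_i^{1+t}q_j^{1-t}]$ and let $\pi_t\propto q_i^{1+t}q_j^{1-t}\mu_L$. Then
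$$\chi_{ij}=\psi(1)+\psi(-1)-2\psi(0)=\int_{-1}^1(1-|t|)\operatorname{Var}_{\pi_t}(\theta_i-\theta_j)\,dt,$$
and the weight $1-|t|$ integrates to one.

The negative log-density of $\pi_t$ has Hessian $L+2(\operatorname{diag}q-qq^\top)\succeq L$. By (4), Hölder's inequality in the numerator and Jensen's in the denominator,
$$\mathbb E_{\pi_t}w_k=\frac{\mathbb E[w_kw_i^{1+t}w_j^{1-t}]}{\mathbb E[w_i^{1+t}w_j^{1-t}]}\le\frac{e^{9\rho/2}}{e^{-\rho}}=\frac\gamma2 .$$
The expected Hessian is therefore at most $L+\frac\gamma KI$, and (F1) gives both bounds on $\chi_{ij}$. Finally, $\|L^{-1}\|\le K\rho$ implies $L+\frac\gamma KI\preceq(1+\gamma\rho)L$, which gives the leftmost inequality. ∎

### Proof of Lemma 2

For $x\in\mathbb R^K$, put
$$M_x=(x^\top w)^2+n^{-1}\mathbb E[(x^\top v_1)^2\mid q].$$
Write $v_k=w+(v_k-w)$. Given $q$, the statistic $x^\top Uy$ splits into a constant, two centred averages and a degenerate term. The last has second moment at most
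$$\frac{2}{n(n-1)}\,\mathbb E[(x^\top v_1)^2\mid q]\;\mathbb E[(y^\top v_1)^2\mid q].$$
Hence $\mathbb E[(x^\top Uy)^2\mid q]\lesssim M_xM_y$, and $\mathbb E(x^\top Uy)^2\lesssim\|M_x\|_{L^2}\|M_y\|_{L^2}$.

Fix $i<j$ and write $R=R_{ij}$. We have
$$\mathbb E[(e_i^\top v_1)^2\mid q]=K\sum_{l,k}(C^{-1})_{il}^2C_{lk}w_k,$$
whose $L^2$ norm is $\lesssim_\rho K\kappa$ by (4). Also $|w_i-w_j|\le\max(w_i,w_j)|\theta_i-\theta_j|$. Therefore
$$\|M_{e_i}\|_{L^2}\lesssim_\rho1+\nu,\qquad\|M_{e_i-e_j}\|_{L^2}\lesssim_\rho R+\nu .$$
The same facts give $a\lesssim_\rho R$, $|b|\lesssim_\rho\sqrt R$ and $h\ge e^{-\rho}$.

Let $\zeta_0=\sqrt{\log K/T}$. Apply (F2) with $\beta=K^{-4}$ and take a union bound. With probability at least $1-1/K$, for all pairs,
$$|\hat a-a|\lesssim_\rho\zeta_0(R+\nu),\quad|\hat b-b|\lesssim_\rho\zeta_0\sqrt{(R+\nu)(1+\nu)},\quad|\hat h-h|\lesssim_\rho\zeta_0(1+\nu).$$
Since $N\ge\max(n,K)$, we have $\zeta_0(1+\nu)\le2\varepsilon\le1/\Lambda$. For large $c_*$, this gives $\hat h\ge h/2$.

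Note that $R(1+\nu)\le(1+\rho)(R+\nu)$. It follows that each of
$$|b|\,|\hat b-b|,\qquad|\hat b-b|^2,\qquad a|\hat b-b|,\qquad|\hat b|\,|\hat a-a|,\qquad R|\hat h-h|$$
is $\lesssim_\rho\zeta_0(R+\nu)$. The numerators $a$ and $b(a-b)$ in (2) are $\lesssim_\rho R$ in absolute value. So the argument of the logarithm in (2) is estimated with error $\lesssim_\rho\zeta_0(R+\nu)$.

The true argument lies in $[1,e^\rho]$, where the logarithm is 1-Lipschitz, and Lemma 1 gives $R\lesssim_\rho\chi_{ij}$. None of the implied constants depends on $c_*$. For large $c_*$ we therefore have
$$|\hat\chi_{ij}-\chi_{ij}|\le\zeta\chi_{ij}+\eta .$$
The claim follows from the definition of $\hat R_{ij}$ and $\zeta\le1/2$. ∎

### A spectral formula for $D$

Let $S=e^{-G^*}$ and $S'=e^{-G}$ have orthonormal eigenpairs $(s_a,u_a)$ and $(t_b,u'_b)$ on $\mathcal H$. All eigenvalues lie in $(0,1)$, and
$$\Sigma=\delta S(I-S)^{-1},\qquad\Sigma+\delta I=\delta(I-S)^{-1},\qquad\Sigma_G+\delta I=\delta(I-S')^{-1}.$$
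The matrix $\pi_{ab}=\langle u_a,u_b'\rangle^2$ is doubly stochastic. Expanding the definition of $D$ gives
$$D(G)=\sum_{a,b}\pi_{ab}\,d(s_a,t_b),\qquad d(s,t)=\frac s{1-s}\log\frac st+\log\frac{1-s}{1-t}=\frac{\operatorname{kl}(s,t)}{1-s}\ge0,\tag{5}$$
where $\operatorname{kl}$ is the divergence between Bernoulli laws.

### Proof of Proposition 1

**The comparison point is a Laplacian.** For $u>0$, the $K\times K$ matrix $(I+uL)^{-1}$ is symmetric and stochastic. Thus, on $\mathcal H$,
$$(L^{-1}+uI)^{-1}=u^{-1}\big(I-(I+uL)^{-1}\big)$$
is a Laplacian. So is
$$G^*=\int_\eta^{\eta+\delta}(L^{-1}+uI)^{-1}\,du .$$
It is positive definite on $\mathcal H$, so its graph is connected.

**Basic inequality.** Put $\Gamma=L^{-1}-(L+\frac\gamma KI)^{-1}$. Since $r_{ij}(I)=2$, Lemmas 1 and 2 give
$$r_{ij}(\Sigma-\Gamma)\le\hat R_{ij}\le r_{ij}\big((1+4\zeta)\Sigma+2\eta I\big).$$
Both $\hat G$ and $G^*$ have nonnegative weights. Inserting these bounds into $J(\hat G)\le J(G^*)+1$ yields
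$$D(\hat G)\le\frac{\operatorname{tr}(\hat G\Gamma)}\delta+\frac{4\zeta\operatorname{tr}(G^*\Sigma)}\delta+\frac{2\eta\operatorname{tr}G^*}\delta+1.\tag{6}$$
The inequality $v\log(1+\delta/v)\le\delta$ gives $\operatorname{tr}(G^*\Sigma)\le\delta K$. The bound $\Sigma\succeq\eta I$ gives $\operatorname{tr}G^*\le K\log(1+\delta/\eta)$.

**The normaliser term.** Use (5) with $G=\hat G$. Let $\lambda_a$ be the eigenvalue of $L^{-1}$ on $u_a$, so that $\lambda_a\le\delta s_a/(1-s_a)$. The eigenvalue of $\Gamma$ on $u_a$ is $\lambda_a\beta_a$, where
$$\beta_a=\frac{\gamma\lambda_a/K}{1+\gamma\lambda_a/K}.$$
Put $\alpha=1/(2+2\gamma\rho)$. By (4), $\sum_a\beta_a\le\gamma\rho$ and $\beta_a\le1-2\alpha\le(1-\alpha)^2$.

Since $d(s,t^\alpha)\ge0$ and $1-t^\alpha\ge\alpha(1-t)$,
$$d(s,t)\ge d(s,t)-d(s,t^\alpha)\ge(1-\alpha)\frac s{1-s}\log\frac1t-\log\frac1\alpha .$$
Consequently,
$$\frac{\operatorname{tr}(\hat G\Gamma)}\delta\le\sum_{a,b}\pi_{ab}\,\beta_a\frac{s_a}{1-s_a}\log\frac1{t_b}\le(1-\alpha)D(\hat G)+2\gamma\rho\log\frac1\alpha .$$
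Substituting in (6) gives
$$\alpha D(\hat G)\le4\zeta K+2K\frac\eta\delta\log\Big(1+\frac\delta\eta\Big)+1+2\gamma\rho\log\frac1\alpha .$$
Now use $\zeta\le\Lambda\varepsilon$, $\eta/\delta=\Lambda\varepsilon$ and $\varepsilon\le1/2$. ∎

### Proof of Proposition 2

**Change of measure.** Let $\mu=\mathcal N(0,\Sigma_G)$. Couple $\theta\sim\mu_L$ with any $\theta'$, put $q'=\operatorname{softmax}(\theta')$, and generate the batch from $\theta$. Compare the law of $(\theta',Z_{1:N})$ with the law in which $\theta'\sim\mu$ generates the batch. The chain rule, convexity and data processing give
$$\operatorname{Reg}_N(L,\mu)\le D_{\mathrm{KL}}(\operatorname{Law}(\theta')\|\mu)+N\,\mathbb ED_{\mathrm{KL}}(q\|q')\tag{7}$$
for every confusion matrix.

**The coupling.** Let $\xi,\xi'$ be standard Gaussians on $\mathcal H$, independent of each other and of $\theta$. Put
$$\tilde\theta=\theta+\sqrt\eta\,\xi,\qquad y=\tilde\theta+\sqrt\delta\,\xi' .$$
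Gaussian conditioning gives $\tilde\theta=Sy+\sqrt\delta\,S^{1/2}g$, where $g$ is standard Gaussian and independent of $y$. With the same $y$ and $g$, define
$$\theta'=S'y+\sqrt\delta\,S'^{1/2}g .$$

**The first term of (7).** If $y$ had covariance $\Sigma_G+\delta I$, then $\theta'$ would have law $\mu$. By data processing and $s-t\le s\log(s/t)$,
$$D_{\mathrm{KL}}(\operatorname{Law}(\theta')\|\mu)\le\frac12\sum_{a,b}\pi_{ab}\Big(\frac{s_a-t_b}{1-s_a}+\log\frac{1-s_a}{1-t_b}\Big)\le\frac12D(G).$$

**The second term of (7).** We have $\operatorname{kl}(s,t)\ge2(s-t)^2$ and $\operatorname{kl}(s,t)\ge(\sqrt s-\sqrt t)^2$. Hence
$$\mathbb E\|\theta'-\tilde\theta\|^2=\delta\sum_{a,b}\pi_{ab}\Big(\frac{(s_a-t_b)^2}{1-s_a}+(\sqrt{s_a}-\sqrt{t_b})^2\Big)\le\frac32\delta D(G).$$
So $\Delta=\theta'-\theta$ satisfies $\mathbb E\|\Delta\|^2\le3\delta D(G)+2\eta K$.

As a $K\times K$ matrix, the heat kernel $e^{-G}$ is stochastic. Each $(S'y)_i$ is therefore a convex combination of variables of variance at most $\rho+2$. Since $\delta\le1$, each $\Delta_i$ is a centred Gaussian of variance $O(1+\rho)$. By (4),
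$$D_{\mathrm{KL}}(q\|q')=\log\sum_iq_ie^{\Delta_i}-\sum_iq_i\Delta_i\le\sum_iq_i(e^{\Delta_i}-1-\Delta_i)\le\frac1K\sum_ie^{\theta_i+|\Delta_i|}\Delta_i^2 .$$
Cauchy–Schwarz and $\mathbb E\Delta_i^4=3(\mathbb E\Delta_i^2)^2$ now give
$$N\,\mathbb ED_{\mathrm{KL}}(q\|q')\lesssim_\rho\frac NK\,\mathbb E\|\Delta\|^2\le3D(G)+2N\eta .$$
Insert both bounds into (7). ∎

### Proofs of Theorem 1 and Corollary 1

We have $\eta\le\delta\le1$ and $N\eta=\Lambda K\varepsilon$. The regret bound follows from Lemma 2 and Propositions 1 and 2. The corollary follows from (1) and Pinsker's inequality.

For the running time, note that $\Psi\ge0$ and $2\eta\le\hat R_{ij}\le2\rho+4$ for all data. Comparison with the complete graph of unit weights shows that near-minimisers of $J$ have polynomially bounded weights. Raising every weight by $\delta/(2\sum_{i<j}\hat R_{ij})$ increases $J$ by at most $1/2$, because $\Psi$ decreases.

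It thus suffices to minimise $J$ to within $1/2$ on a box whose endpoints are polynomially bounded above and inverse-polynomially bounded below. On that box $J$ is convex with polynomially bounded gradient, so the ellipsoid method applies. ∎

### Proof of Theorem 2

Let $\sigma^2=c_0K/N$ and $\ell=\lceil c_1/\min(\varepsilon,1)\rceil$. The absolute constant $c_0$ is chosen small, then $c_1$ large, and then $K_0$ large. In particular $\ell\le K^{2/3}$.

**Step 1: a packing of graphs.** Put $K'=\lfloor K/(2\ell)\rfloor$. Choose $\ell$ left blocks and $\ell$ right blocks of vertices, all disjoint and of size $K'$. Join each left block to each right block by a perfect matching. The resulting graphs have maximum degree $\ell$ and $E=\ell^2K'\ge K\ell/4$ edges.

There are $(K'!)^{\ell^2}\ge(K'/e)^E$ such graphs. At most $2^EK'^{E/2}$ of them share more than half their edges with a given one. Greedy selection gives a family $\mathcal A$ of adjacency matrices, any two of which share at most $E/2$ edges, with
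$$\log|\mathcal A|\gtrsim K\ell\log K.\tag{8}$$

**Step 2: the priors.** For $A\in\mathcal A$, define the $K\times K$ matrices
$$H=\big(I-A/(4\ell)\big)^{-1},\qquad V_A=\sigma^2\big(H+\operatorname{diag}(2-H_{ii})\big).$$
Let $x\sim\mathcal N(0,V_A)$ and let $\theta$ be its projection onto $\mathcal H$.

This is a Laplacian prior. Indeed, $H^{-1}$ is a Laplacian plus a positive diagonal, so it is the precision of a graph field pinned at one extra vertex. Adding independent noise to a coordinate amounts to attaching a pendant vertex. The differences between the $K$ pendant vertices are governed by a Schur complement of a connected Laplacian, which is again a connected Laplacian $L_A$.

Every $x_i$ has variance $2\sigma^2$. The Neumann series gives $1\le H_{ii}\le4/3$ and $\|V_A\|\le3\sigma^2$. The resistances of $L_A$ lie in $[\sigma^2,4\sigma^2]$, so $L_A\in\mathcal L_1$. All entries of $(A/\ell)^k$ are at most $1/\ell$ for $k\ge1$, and its row sums are at most one. The correlations $\varrho_{ij}=H_{ij}/2$, $i\ne j$, therefore satisfy
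$$\frac{A_{ij}}{8\ell}\le\varrho_{ij}\le\frac{A_{ij}}{8\ell}+\frac1{24\ell},\qquad\sum_{i\ne j}\varrho_{ij}^2\le\frac K\ell .\tag{9}$$

Let $\bar x_i$ be $x_i$ clipped to $[-1,1]$. The assumptions give $T\le N^3$ and $N/K\ge\frac12\log N$. The probability that clipping changes any coordinate in any of the $T+1$ batches is at most $2(T+1)Ke^{-1/(4\sigma^2)}$. This is below $0.01$ for small $c_0$.

**Step 3: the training data carry little information.** Generate a batch from $\operatorname{softmax}(\bar x)$ by rejection sampling. Propose a uniform class $i$. With probability $1/10$, declare the proposal *free* and accept it. Otherwise accept it with probability
$$p(x_i)=\tfrac{10}9\big(\tfrac13e^{\bar x_i}-\tfrac1{10}\big)\in[0.02,\,0.9].$$
Continue until $n$ free proposals have occurred. The first $n$ accepted classes form the batch.

The schedule of proposed classes and free flags is independent of $x$ and $A$. Let $m_i$ count the non-free proposals of class $i$. The total number of proposals has second moment $O(n^2)$, so $\mathbb E\,m_im_j\lesssim n^2/K^2$ for $i\ne j$.

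Condition on the schedule, and let $Y_i$ record the $m_i$ coin flips of class $i$. Given $x$, the $Y_i$ are independent. Since $p$ is Lipschitz and bounded away from $0$ and $1$,
$$D_{\mathrm{KL}}(P_{Y_i\mid x_i}\|P_{Y_i\mid x_i'})\lesssim m_i(x_i-x_i')^2.\tag{10}$$
The marginal law of $Y_i$ does not depend on $A$. For uniform $A$, the information $\mathrm I(A;Y)$ is thus at most the average over $A$ of
$$D_{\mathrm{KL}}\Big(P_{Y\mid A}\,\Big\|\,\prod_iP_{Y_i}\Big)=\sum_i\mathrm I_A(Y_i;Y_{<i})\le\sum_i\mathrm I_A(Y_i;Y_{-i}),$$
where $\mathrm I_A$ denotes mutual information for fixed $A$. By (10), joint convexity and (F3),
$$\mathrm I_A(Y_i;Y_{-i})\lesssim m_i\,\mathbb E\,W_2^2(P_{x_i\mid Y_{-i}},P_{x_i})\lesssim m_i\sigma^2\,\mathrm I_A(x_i;Y_{-i}).$$
Changing the conditioning value from $x_i$ to $x_i'$ translates each $x_j$ by $\varrho_{ij}(x_i'-x_i)$. Taking $x_i'$ to be an independent copy and using (10) again,
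$$\mathrm I_A(x_i;Y_{-i})\le\mathbb E\,D_{\mathrm{KL}}(P_{Y_{-i}\mid x_i}\|P_{Y_{-i}\mid x_i'})\lesssim\sigma^2\sum_{j\ne i}m_j\varrho_{ij}^2 .$$
Average over schedules, use (9), and sum over the batches, which are independent given $A$. The clipped training data $\mathcal D$ satisfy
$$\mathrm I(A;\mathcal D)\lesssim T\sigma^4\frac{n^2}{K^2}\frac K\ell\le\frac{K\log K}{\ell\varepsilon^2}\le\frac{K\ell\log K}{c_1^2}.\tag{11}$$

**Step 4: the new batch separates any two graphs.** Draw $N'\sim\operatorname{Poi}(N/2)$ and count the first $\min(N',N)$ labels of the new batch. Compare these with *ideal counts*, which are independent given $x$ with
$$Y_i\sim\operatorname{Poi}(\lambda e^{\bar x_i}),\qquad\lambda=Ne^{-\sigma^2}/(2K).$$
Apart from clipping and the event $N'>N$, both consist of a Poisson number of draws from $\operatorname{softmax}(x)$. The two Poisson means are $N/2$ and $\lambda\sum_ie^{x_i}$, and the latter has expectation $N/2$.

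The Gaussian Poincaré inequality gives $\operatorname{Var}\sum_ie^{x_i}\lesssim\sigma^2K$. Also $\operatorname{TV}(\operatorname{Poi}(z),\operatorname{Poi}(z'))\le|z-z'|/\sqrt z$. Changing the mean therefore costs $O(\lambda\sigma\sqrt{K/N})=O(\sqrt{c_0})$ in total variation. For every $A$, the actual and ideal counts are within total variation $0.1$.

In the ideal model, put $u_i=\mathbf 1\{Y_i>\lambda\}-\Pr(Y_i>\lambda)$. The centring does not depend on $A$.

We claim that $u$ has convex concentration with an absolute constant. Let $\phi$ be convex and 1-Lipschitz, and put $\Phi(x)=\mathbb E[\phi(u)\mid x]$. By (F4), $\phi(u)-\Phi(x)$ is conditionally sub-Gaussian with an absolute constant. Almost everywhere,
$$\partial_i\Phi=\mathbf 1\{|x_i|<1\}\operatorname{Cov}(\phi(u),Y_i\mid x).$$
Bessel's inequality gives $\|\nabla\Phi\|^2\le e\lambda\operatorname{Var}(\phi(u)\mid x)\lesssim\lambda$. Since $\lambda\|V_A\|\lesssim1$, Gaussian concentration of $\Phi(x)$ proves the claim.

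Next let $f(z)=\Pr(\operatorname{Poi}(\lambda e^{\bar z})>\lambda)$, with normalised Hermite coefficients $f_k$ under $\mathcal N(0,2\sigma^2)$. For $i\ne j$,
$$\mathbb E_A\,u_iu_j=\sum_{k\ge1}f_k^2\varrho_{ij}^k .$$
As a function of $\varrho_{ij}\ge0$, this has slope at least $f_1^2$.

The function $f$ is nondecreasing. For $|z|\le\lambda^{-1/2}$, Stirling's formula gives
$$f'(z)=\lambda e^z\Pr\big(\operatorname{Poi}(\lambda e^z)=\lfloor\lambda\rfloor\big)\gtrsim\sqrt\lambda .$$
This interval contains $x_i$ with probability at least $1/2$. Hence $f_1=\sqrt2\,\sigma\,\mathbb Ef'(x_i)\gtrsim\sqrt{c_0}$, an absolute constant.

For distinct $A,A'\in\mathcal A$, put $B=A-A'$. By (9), on each edge that belongs to only one of them, that graph's correlation is larger by at least $1/(12\ell)$. Therefore
$$\mathbb E_A\,u^\top Bu-\mathbb E_{A'}\,u^\top Bu\gtrsim E/\ell\gtrsim K .$$
Moreover $\|B\|_F^2\le2K\ell$ and $\|B\|\le2\ell$. By (F4), thresholding $u^\top Bu$ at the midpoint of the two means tests $A$ against $A'$ in the ideal model. Both errors are at most $2e^{-c_2K/\ell}$, where $c_2>0$ does not depend on $c_1$.

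**Step 5: list decoding.** Put $M=\lfloor e^{c_2K/\ell}/20\rfloor$. Given any $M$ members of $\mathcal A$, output the one that wins all its pairwise tests, if there is one. Under each of the $M$ members, this decoder is correct with probability at least $0.9$ on ideal counts, and hence at least $0.8$ on the actual batch.

Under any law $Q$ for the batch, some member $A$ is output with probability at most $1/M$. For that member, data processing gives
$$\operatorname{Reg}_N(L_A,Q)\ge0.8\log M-\log2\ge\frac{c_2K}{2\ell}.$$
So for every $Q$, the list
$$\big\{A\in\mathcal A:\operatorname{Reg}_N(L_A,Q)<c_2K/(2\ell)\big\}$$
has fewer than $M$ members.

Let $A$ be uniform on $\mathcal A$ and let $Q$ be the learner's output. By Fano's inequality for lists and the clipping bound, the list contains $A$ with probability at most
$$\frac{\mathrm I(A;\mathcal D)+\log2}{\log(|\mathcal A|/M)}+0.01 .$$
By (8) and (11), this is below $1/2$ for large $c_1$ and $K_0$. Some $A$ therefore has regret at least $c_2K/(2\ell)\gtrsim K\min(\varepsilon,1)$ with probability at least $1/2$. ∎

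### Proof of Theorem 3

Put $p=K-1$, so that $m\ge2p$, and let $W_{ij}$ be the weights of $L$. Since $\sum_{i<j}W_{ij}R_{ij}=p$, we may sample $m$ edges independently with probabilities $W_{ij}R_{ij}/p$. Give each sampled edge the weight $p/(mR_{ij})$, and call the resulting Laplacian $L'$. Then
$$L^{-1/2}L'L^{-1/2}=\frac1m\sum_{k=1}^mz_kz_k^\top,$$
where the $z_k$ are i.i.d. with $\mathbb Ez_kz_k^\top=I$ and $\|z_k\|^2=p$.

This matrix always has trace $p$. By the Cauchy–Binet formula, its expected determinant is
$$\prod_{k=0}^{p-1}(1-k/m)\ge e^{-p^2/m}.$$
Fix a realisation whose determinant is at least this large. Its graph is connected.

Round each of the $m$ weights up to a power of $1+1/m$, obtaining $L''$. The trace grows by at most $p/m$ and the determinant does not decrease. Thus
$$D_{\mathrm{KL}}(\mu_L\|\mu_{L''})\le\frac{p+p^2}{2m}\le\frac{K^2}m .$$
The exponents of the rounded weights are $O(m(K+\log m))$ in absolute value, and $m\le3K^2$. The hyper-prior therefore gives $L''$ mass at least $K^{-O(m)}$. Conditioning on connectivity only increases this mass.

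Let $\bar P$ be the marginal law of the $T$ batches under the hyper-prior. Keeping only the component $L''$ of this mixture and applying data processing,
$$D_{\mathrm{KL}}\big((P^N_{\mu_L})^{\otimes T}\,\|\,\bar P\big)\le\frac{TK^2}m+O(m\log K)\lesssim K\sqrt{T\log K}.$$
By the chain rule, the left side equals $\sum_{t=0}^{T-1}\mathbb E\operatorname{Reg}_N(L,\mu^{(t)})$. Divide by $T$ and use convexity of the divergence in its second argument. ∎
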